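# The Limits of NP Oracles in Quantal Response Distribution Matching Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a distribution matching game, a leader sets $d$ rewards so that a quantal response follower's distribution over exponentially many actions comes close to a target. The XOR-Game algorithm of Li et al. solves this game with an NP oracle when closeness is measured by KL divergence. We determine how far such a guarantee extends to other divergences, for games given by circuits with polynomially bounded utilities and rewards.

To every $f$-divergence satisfying a growth condition and a computability condition we attach a curve $s_f$. When the optimum is at most a constant $c$, a randomized polynomial-time algorithm with an NP oracle attains $s_f(c+\varepsilon)$, and attaining any constant below $s_f(c-\varepsilon)$ is $\Sigma_2^p$-hard. Unless the polynomial hierarchy collapses, an approximation scheme therefore exists exactly when the divergence makes every game convex. Under the same assumption, the best guarantee for symmetrized KL divergence is exponential in the optimum. For total variation, allowing a small additive error, the ratio $O(d/\log d)$ is attainable and no ratio $d^{1-\zeta}$ with fixed $\zeta>0$ is.

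## KEYWORDS

Leader-follower games; Quantal response; NP oracles; Hardness of approximation

## 1 INTRODUCTION

A leader who cannot dictate a follower's actions can still influence them through rewards. Under quantal response, the rewards tilt a probability distribution over the follower's actions. If an action is a set of locations, as in the Avicaching game, this distribution has exponentially large support, and sampling from it is intractable.

Li, Fink, Wood, Gomes and Xue [11] address this obstacle with an NP oracle. Their XOR-Game algorithm feeds hashing-based samples to stochastic gradient descent. They analyze two convex games, one of which minimizes the KL divergence between a target and the follower's distribution, and they expect similar guarantees for many other games. An organizer might well prefer total variation, which is the fraction of visits that are misplaced. That objective is not convex. However, an NP oracle solves non-convex problems routinely, so it is not clear that convexity should matter.

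Earlier lower bounds do not settle the question. Quantal Stackelberg equilibria are NP-hard in extensive-form games [12]. Fitting an exponential family in KL divergence is intractable unless NP = RP [2, 13], and is closely tied to approximate counting [15]. Such bounds do not restrict an algorithm that has an NP oracle. For total variation, Diakonikolas et al. [5] obtain dimension-free guarantees from a sampler, assuming well-conditioned covariances and sub-exponential tails.

We show that ***one convex relaxation gives the optimal worst-case guarantee among NP-oracle algorithms, for every regular $f$-divergence, unless the polynomial hierarchy collapses***. Regularity (Definition 2.1) covers the usual divergences. The upper and lower bounds meet at all but countably many values of the optimum. In particular, within this class of objectives, the convexity assumed in [11] is necessary for an approximation scheme. For total variation we also determine the best approximation ratio, which is $d^{1-o(1)}$. Thus the structural assumptions of [5] cannot simply be replaced by an NP oracle. To our knowledge, no such thresholds were previously known for these games.

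Our reductions build on earlier ideas. Turning any gap instance of a relaxation into a hardness result follows Raghavendra [14] and Dobzinski and Vondrák [6], and the latter hide a solution in a list-decodable code. Umans [19] and Ta-Shma, Umans and Zuckerman [18] proved $\Sigma_2^p$-hardness of approximation for succinct covering problems using dispersers, and our total variation bound adapts their scheme. The new step is to make the follower's partition function perform the decoding. Exponentially many unlikely actions force almost all rewards to stay near a prescribed point, unless the quantified formula has a witness.

## 2 PRELIMINARIES

### 2.1 Quantal Response Model

A game $\Gamma$ has follower actions $i\in\{0,1\}^n$. A circuit maps $i$ to $\theta_i\in\mathbb{Q}^d$ and $\phi_i,\psi_i\in\mathbb{Q}$, written in fixed-point binary, with entries at most $B$ in absolute value. The leader chooses $r\in[-R,R]^d$. The follower's response and the leader's target are

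$$P_r(i)\propto\exp(\theta_i^Tr+\phi_i),\qquad Q(i)\propto\exp(\psi_i).$$

The size $|\Gamma|$ counts the circuit and the positive integers $B,R$ in unary. This agrees with [11], whose bounds are polynomial in the scale of the features and rewards.

### 2.2 Distribution Matching Games

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Define

$$D_f(P,Q)=\sum_iQ(i)f\!\left(\frac{P(i)}{Q(i)}\right),\qquad L_f(r)=D_f(P_r,Q),\qquad \mathrm{OPT}=\min_{r\in[-R,R]^d}L_f(r).$$

The choice $f(t)=t-1-\ln t$ gives the objective $KL(Q\|P_r)$ of [11]. We use the data processing inequality: applying the same randomized map to both distributions cannot increase $D_f$.

**Definition 2.1.** (Regularity) Put $g(x)=f(e^x)$. We call $f$ *regular* if:

- for some constant $C$, $|tf'(t)|\le C(1+t+f(t))$ wherever $f'$ exists;
- for rational $x$, $g(x)$ can be computed to $p$ binary places in time polynomial in $p$, $|x|$ and the bit length of $x$.

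Examples are KL divergence in either direction, their sum, total variation, squared Hellinger distance, Jensen–Shannon divergence and all $\alpha$-divergences. Throughout, $f$ is fixed and regular.

Let $G(x)=1+e^x+g(x)$, and fix an integer $\kappa\ge C+1$. Since $|G'|\le\kappa G$ almost everywhere, integration gives

$$G(x+h)\le e^{\kappa|h|}G(x),\qquad G(x)\le 2e^{\kappa|x|}, \tag{1}$$

$$\max\{|g(x+h)-g(x)|,\ |e^{x+h}-e^x|\}\le 2\kappa|h|\,G(x)\quad\text{for }|h|\le 1/\kappa. \tag{2}$$

### 2.3 XOR Sampling and NP Oracles

An algorithm is *efficient* if it is randomized, runs in polynomial time with an NP oracle, and succeeds with probability at least $2/3$. This includes every polynomial-time use of XOR-sampling.

**Theorem 2.2.** (Stockmeyer [16]; Jerrum, Valiant and Vazirani [9]) *Let a circuit compute nonnegative integer weights $w(i)$. Efficiently in the circuit size and $1/h$, one can estimate $\sum_iw(i)$ within a factor $1\pm h$. If the sum is positive, one can also sample proportionally to $w$ within total variation distance $h$. The failure probability can be made exponentially small.*

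The weighted form follows by counting pairs $(i,j)$ with $0\le j<w(i)$. Our nonzero real weights lie between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$, so they can be rounded to polynomially many bits. Write

$$x_i(r)=\theta_i^Tr+\phi_i-\psi_i,\qquad a(r)=\ln\mathbb{E}_{i\sim Q}\,e^{x_i(r)}.$$

Then $\ln(P_r(i)/Q(i))=x_i(r)-a(r)$ and $2+L_f(r)=\mathbb{E}_{i\sim Q}\,G(x_i(r)-a(r))$. By (1) and Theorem 2.2, $2+L_f(r)$ can be efficiently estimated to inverse-polynomial relative error.

Our lower bounds start from the $\Sigma_2^p$-complete problem of deciding whether $\exists y\,\forall z\ \chi(y,z)=1$ for a circuit $\chi$. We say that $z$ *refutes* $y$ if $\chi(y,z)=0$. An efficient algorithm for this problem would give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which collapses the polynomial hierarchy.

## 3 THE LIMITS OF XOR-GAME

Averaging reward vectors averages the follower's log-probabilities, up to normalization. The following curve measures how much this averaging can hurt the leader.

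**Definition 3.1.** (Spread) Let $P,Q$ be positive distributions on a finite set. A *spread* of $(P,Q)$ is a pair of random variables $(I,X)$, with $I\sim Q$ and $X$ taking finitely many real values, such that

$$\mathbb{E}\,e^X=1\quad\text{and}\quad \mathbb{E}[X\mid I=i]-\ln\frac{P(i)}{Q(i)}\ \text{ does not depend on }i.$$

Its *cost* is $\mathbb{E}\,g(X)$. Taking the supremum over all finite sets, let

$$s_f(c)=\sup\{D_f(P,Q):(P,Q)\text{ has a spread of cost at most }c\}\in[0,\infty].$$

**Theorem 3.2.** (Lower bound) *Fix a regular $f$ and constants $0\le c<c'$ and $s<s_f(c)$. There is a deterministic polynomial-time map from $\exists\forall$ formulas to games with $\theta_i\in\{-1,0,1\}^d$ and constant $R$ such that:*

- *if the formula is true, then $\mathrm{OPT}<c'$;*
- *if it is false, then $L_f(r)>s$ for every $r\in\mathbb{R}^d$.*

**Theorem 3.3.** (Matching upper bound) *Fix a regular $f$. Given rationals $c\ge0$ and $\varepsilon\in(0,1]$ and a game with $\mathrm{OPT}\le c$, Algorithm 1 finds $r\in[-R,R]^d$ with $L_f(r)\le s_f(c+\varepsilon)$. It is efficient in $|\Gamma|$, $c$ and $1/\varepsilon$.*

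Since $s_f$ is nondecreasing, it is continuous at all but countably many $c>0$. At each such $c$, the value $s_f(c)$ is the exact threshold for games with $\mathrm{OPT}\le c$. Every larger value can be guaranteed efficiently. Guaranteeing a smaller value would decide $\exists\forall$ formulas, because the returned strategy can be evaluated. Allowing the algorithm to leave the reward box does not help.

**Corollary 3.4.** (Convexity is necessary) *Suppose $\Sigma_2^p\not\subseteq\mathrm{BPP}^{\mathrm{NP}}$. For a regular $f$, the following are equivalent.*

1. *$L_f$ is convex on $\mathbb{R}^d$ in every game.*
2. *For each fixed $\varepsilon>0$, an efficient algorithm finds $r$ with $L_f(r)\le(1+\varepsilon)\mathrm{OPT}+\varepsilon$ in every game.*

For total variation, Section 4 shows that $s_f(c)=1$ for all $c>0$. A useful guarantee must then depend on the game's dimensions.

**Theorem 3.5.** (Total variation) *Let $f(t)=|t-1|/2$.*

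*(a) For $1\le k\le d$ and $\varepsilon\in(0,1]$, a randomized algorithm with an NP oracle finds $r$ with $L_f(r)\le 32(d/k)\mathrm{OPT}+\varepsilon$, with probability at least $2/3$, in time $2^{O(k)}\mathrm{poly}(|\Gamma|,1/\varepsilon)$.*

*(b) Given an $\exists\forall$ formula with $k\ge1$ existential variables and a power of two $d\ge8$, one can construct a game with $\theta_i\in\{0,1\}^d$ in randomized time polynomial in $d$ and the formula size. If the formula is true, then $\mathrm{OPT}\le k/d$. If it is false, then with probability at least $1-2^{2-d}$, every $r\in\mathbb{R}^d$ has $L_f(r)\ge1/50$.*

For $d\ge 2$, taking $k=\lceil\log_2d\rceil$ in (a) gives an efficient algorithm with ratio $O(d/\log d)$. For fixed $\zeta>0$, taking $d\ge(200k)^{1/\zeta}$ in (b) rules out an efficient guarantee of $d^{1-\zeta}\mathrm{OPT}+1/200$, unless the hierarchy collapses.

We now describe the relaxation behind Theorem 3.3. Set

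$$A=dB(R+1)+2B,\qquad \Lambda=2A+1,\qquad M=4\kappa(c+3).$$

On $[-R-1,R+1]^d$, both $|x_i(r)|$ and $|a(r)|$ are at most $A$. Define

$$J(X)=2+\mathbb{E}\,g(X)+M\,|\mathbb{E}\,e^X-1|,$$

$$F(r)=\inf\big\{J(X):\ |a|\le A,\ I\sim Q,\ |X|\le\Lambda,\ \mathbb{E}[X\mid I=i]=x_i(r)-a\ \text{ for all }i\big\}. \tag{3}$$

The infimum is over $a$ and finitely valued $(I,X)$. Note that $\mathbb{E}\,G(X)\le J(X)$.

```
Algorithm 1: Relaxed distribution matching
Input: a game, c, ε
1. Build an approximate value oracle for F (Lemma 3.7).
2. Minimize F over [−R,R]^d within a factor 1 + ε/(2c+4) (Lemma 3.8).
3. Return the reward vector found.
```

We need three lemmas, all proved in the supplementary materials below.

**Lemma 3.6.** *Fix a power of two $m\ge2$ and a rational $\eta\in(0,1]$. There are a constant $\ell$ and polynomial-time codes $\mathrm{Enc}:\{0,1\}^k\to[m]^T$, with $T=\Theta(k^3)$, having two properties.*

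1. *Every codeword contains each symbol exactly $T/m$ times.*
2. *Given rational $u_1,\dots,u_T:[m]\to[-1,1]$ with $\sum_au_b(a)=0$ for each $b$, at most $\ell$ messages $y$ satisfy $|\sum_bu_b(\mathrm{Enc}(y)_b)|\ge\eta T$. They can be listed in polynomial time.*

**Lemma 3.7.** *On $[-R-1,R+1]^d$, the function $F$ is convex and $2\le F\le2+L_f$. Its logarithm is $\mathrm{poly}(|\Gamma|,c)$-Lipschitz. It can be estimated within a factor $1\pm h$, efficiently in $|\Gamma|$, $c$ and $1/h$.*

**Lemma 3.8.** *Let $F$ be any positive convex function on $[-R-1,R+1]^d$ whose logarithm is $K$-Lipschitz in $\ell_\infty$, where $K\ge1$. For $\varepsilon\in(0,1]$, a randomized algorithm minimizes $F$ over $[-R,R]^d$ within a factor $1+\varepsilon$, with probability at least $0.9$. It takes time $\mathrm{poly}(d,R,K,1/\varepsilon)$ and needs values of $F$ only to inverse-polynomial relative error.*

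**Proof.** (Proof of Theorem 3.2)

*A constant-size gadget.* Choose a pair of distributions on a finite set $\Omega$ with divergence greater than $s$, and a spread of it with cost at most $c$. Approximate the conditional probabilities of $X$ by multiples of $1/m$, for a large power of two $m$. Approximate the values of $X$ and the log-probabilities of $I$ by dyadic rationals. This gives numbers $\psi_\omega$ and $\xi(\omega,a)$ for $\omega\in\Omega$ and $a\in[m]$. Put $\mu_\omega=\frac1m\sum_a\xi(\omega,a)$ and

$$\bar Q(\omega)\propto e^{\psi_\omega},\quad \bar P(\omega)\propto e^{\psi_\omega+\mu_\omega},\quad Q^\circ(\omega,a)\propto e^{\psi_\omega},\quad P^\circ(\omega,a)\propto e^{\psi_\omega+\xi(\omega,a)}.$$

By continuity, sufficiently fine approximations satisfy

$$D_f(P^\circ,Q^\circ)<c',\qquad D_f(\bar P,\bar Q)>s. \tag{4}$$

Let $w(\omega,a)=\xi(\omega,a)-\mu_\omega$, and let the integer $R\ge1$ bound $|w|$. Let $\rho>0$ be a small constant depending only on $f$, $s$ and the gadget, to be fixed below. Choose a rational $\gamma$ with

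$$0<(\kappa+2)\gamma\le\rho\ln\cosh\rho. \tag{5}$$

*The game.* Pad the formula so that $y,z\in\{0,1\}^k$ and $k$ is large. All $o(\cdot)$ terms refer to $k\to\infty$. Apply Lemma 3.6 with $\eta=\gamma/R$. There are $d=|\Omega|T$ rewards, indexed by pairs $(\omega,b)$. For each message $y$ and each $\sigma\in\{\pm1\}^d$, define

$$r^y_{\omega,b}=w(\omega,\mathrm{Enc}(y)_b),\qquad \mathrm{List}(\sigma)=\{y:|\sigma^Tr^y|\ge\gamma d\}.$$

The functions $u_b(a)=\frac1{R|\Omega|}\sum_\omega\sigma_{\omega,b}\,w(\omega,a)$ satisfy the hypothesis of the lemma. Hence $\mathrm{List}(\sigma)$ has at most $\ell$ elements and is computable in polynomial time.

An action consists of a flag bit, a vector $\sigma$, and strings $z_1,\dots,z_\ell\in\{0,1\}^k$. Thus $n=1+d+\ell k=d+o(d)$. Choose an integer $\beta$ with

$$0\le\beta-n\ln2-(\kappa+1)\gamma d\le2.$$

Designate $d$ actions with flag 0 as *ordinary*, one for each $(\omega,b)$. An action with flag 1 is a *trap* if, for every $j\le|\mathrm{List}(\sigma)|$, the string $z_j$ refutes the $j$-th element of $\mathrm{List}(\sigma)$ in lexicographic order. The parameters are as follows, and a polynomial-size circuit computes them.

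| Action | $\theta$ | $\phi$ | $\psi$ |
|---|---|---|---|
| Ordinary $(\omega,b)$ | unit vector $e_{\omega,b}$ | $\psi_\omega+\mu_\omega$ | $\psi_\omega$ |
| Trap | $\sigma$ | $-\beta$ | $-\beta$ |
| Any other | $0$ | $-\beta$ | $-\beta$ |

Below, "weight" means unnormalized probability. Under $Q$, the ordinary actions have total weight $\Theta(d)$, and the rest have total weight at most $e^{-(\kappa+1)\gamma d}$.

*True formulas.* Let $y$ have no refutation, and take $r=r^y\in[-R,R]^d$. No trap has $y$ in its list, so $|\theta_i^Tr|<\gamma d$ for every non-ordinary action. These actions have total weight at most $e^{-\kappa\gamma d}$ under $P_r$, while the ordinary actions have total weight $\Theta(d)$.

The ordinary action $(\omega,b)$ has weight $\exp(\psi_\omega+\xi(\omega,\mathrm{Enc}(y)_b))$ under $P_r$. Each symbol occurs equally often, so the ordinary terms of $L_f(r)$ sum to $D_f(P^\circ,Q^\circ)+o(1)$.

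On the other actions, $|\ln(P_r/Q)|\le\gamma d+O(1)$. By (1), their terms sum to $O(e^{-(\kappa+1)\gamma d}e^{\kappa\gamma d})=o(1)$. Now (4) gives $L_f(r)<c'$ for large $k$.

*False formulas.* Every $y$ has a refutation, so every $\sigma$ occurs in some trap. Fix $r\in\mathbb{R}^d$ and let $W=\{j:|r_j|>\rho\}$. Given a set $\mathcal K$ of ordinary actions, consider the randomized map that sends $(\omega,b)\in\mathcal K$ to $\omega$ and sends every other action to a fresh draw from $\bar P$. We choose $\mathcal K$ so that $P_r$ and $Q$ are mapped close to $\bar P$ and $\bar Q$.

*Case 1: $|W|\le\rho d$.* Let $\mathcal K$ be the ordinary actions outside $W$. Each $\omega$ retains between $(1-\rho|\Omega|)T$ and $T$ copies. Under $P_r$, each retained copy has weight within a factor $e^{\pm\rho}$ of $e^{\psi_\omega+\mu_\omega}$. The image of $P_r$ is therefore a mixture of $\bar P$ and a distribution within $O(\rho)$ of $\bar P$. Also $Q(\mathcal K)\ge1-O(\rho)-o(1)$, so the image of $Q$ is within $O(\rho)+o(1)$ of $\bar Q$. The constants in $O(\rho)$ depend only on the gadget.

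*Case 2: $|W|>\rho d$.* Let $\mathcal K$ be all ordinary actions. By (5), the traps have total weight under $P_r$ at least

$$e^{-\beta}\sum_\sigma e^{\sigma^Tr}=e^{-\beta}2^d\prod_j\cosh r_j\ \ge\ e^{-(\kappa+1)\gamma d-o(d)}(\cosh\rho)^{\rho d-1}\cosh\|r\|_\infty\ \ge\ e^{\gamma d-o(d)}\cosh\|r\|_\infty.$$

The ordinary actions have total weight $O(d)\cosh\|r\|_\infty$. Hence $P_r(\mathcal K)=o(1)$ uniformly in $r$, whereas $Q(\mathcal K)=1-o(1)$. The two images are within $o(1)$ of $\bar P$ and $\bar Q$.

By (4), $D_f>s$ on a neighborhood of $(\bar P,\bar Q)$. Fix $\rho$ small enough, and then take $k$ large enough, that the images lie in this neighborhood in both cases. Data processing gives $L_f(r)>s$. □

**Proof.** (Proof of Theorem 3.3) Lemmas 3.7 and 3.8 give the running time. Since $\min F\le2+c$, the output satisfies $F(r)\le2+c+\varepsilon/2$. So some $(I,X)$ feasible in (3) has $J(X)\le2+c+\varepsilon\le c+3$.

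Let $Z=\mathbb{E}\,e^X$. Then $|Z-1|\le(c+1)/M\le1/(4\kappa)$, and hence $|\ln Z|\le2|Z-1|\le1/\kappa$. The pair $(I,X-\ln Z)$ is a spread of $(P_r,Q)$. By (2), its cost is at most

$$\mathbb{E}\,g(X)+4\kappa|Z-1|\,\mathbb{E}\,G(X)\le\mathbb{E}\,g(X)+M|Z-1|\le c+\varepsilon.$$

Definition 3.1 now gives $L_f(r)\le s_f(c+\varepsilon)$. □

**Proof.** (Proof of Corollary 3.4) Suppose every game is convex. By (1), $\ln(2+L_f)$ is $2\kappa dB$-Lipschitz in $\ell_\infty$. Apply Lemma 3.8 to $2+L_f$ with accuracy $\min\{\varepsilon/2,1\}$.

Conversely, suppose some game is not convex. By continuity, there are $r_0,r_1$ with midpoint $\bar r$ such that

$$c:=\tfrac12\big(L_f(r_0)+L_f(r_1)\big)<L_f(\bar r).$$

Take $I\sim Q$ and an independent fair bit $U$, and let $X=\ln(P_{r_U}(I)/Q(I))$. This is a spread of $(P_{\bar r},Q)$ with cost $c$, so $s_f(c)>c$. Choose $c'>c$, $\varepsilon>0$ and $s$ with $(1+\varepsilon)c'+\varepsilon<s<s_f(c)$. Running the algorithm of item 2 on the games of Theorem 3.2, and estimating $2+L_f$ at its output, would decide $\exists\forall$ formulas efficiently. □

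**Proof.** (Proof of Theorem 3.5(a)) We look for a small sample containing no outlier, as in [1, 10].

We use the following theorem of Campi and Garatti [3]. Minimize a linear function over a closed convex subset of $\mathbb{R}^{d+1}$, subject to $N$ i.i.d. closed convex constraints. Suppose every finite collection of constraints gives a feasible region with nonempty interior and a unique optimum. Then the probability that the optimum violates a fresh constraint with probability more than $p$ is at most $\Pr[\mathrm{Bin}(N,p)\le d]$.

Draw $i\sim Q$ and an independent standard exponential variable $E$. The function $v(r)=\ln(Q(i)/P_r(i))-E$ is convex, and

$$\Pr[v(r)>0]=\sum_iQ(i)\Big(1-\frac{P_r(i)}{Q(i)}\Big)_+=L_f(r). \tag{6}$$

Let $\eta=\max\{\mathrm{OPT},\varepsilon/(64d)\}$. We may assume $32d\eta/k<1$, since otherwise every $r$ meets the guarantee. Put

$$N=\lfloor k/\eta\rfloor,\qquad p=8(d+1)/N\le32d\eta/k,\qquad \lambda=\varepsilon/(8dR^2).$$

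Draw $v_1,\dots,v_N$, and let $\hat r$ be the unique minimizer over the reward box of

$$H(r)=\lambda\|r\|_2^2+V(r),\qquad V(r)=\max\{0,v_1(r),\dots,v_N(r)\}.$$

Apply the theorem to the program that minimizes $\tau$ subject to $\tau\ge\lambda\|r\|_2^2$ and $\tau\ge\lambda\|r\|_2^2+v_j(r)$ for all $j$. With a Chernoff bound, it shows that $\Pr_v[v(\hat r)>V(\hat r)]\le p$, except with probability $e^{-3(d+1)}$.

By (6), a fixed optimal strategy $r^*$ has $V(r^*)=0$ with probability at least $(1-\eta)^N\ge e^{-2k}$. In that event, $V(\hat r)\le H(r^*)\le\varepsilon/8$. Both events hold with probability at least $e^{-2k}/2$. Since $E$ has density at most 1, equation (6) then gives

$$L_f(\hat r)\le p+V(\hat r)\le32(d/k)\mathrm{OPT}+5\varepsilon/8.$$

It remains to implement this trial. Sample each action within total variation distance $e^{-2k}/(4N)$. The function $1+H$ is polynomially bounded and polynomially Lipschitz, and Theorem 2.2 estimates its values. Lemma 3.8 and strong convexity therefore locate $\hat r$ to any inverse-polynomial distance. As $L_f$ is polynomially Lipschitz, this costs at most $\varepsilon/8$.

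A trial thus succeeds with probability $\Omega(e^{-2k})$. Since $\eta$ is unknown, run $O(e^{2k})$ trials for every $N\le64dk/\varepsilon$. Estimate each candidate's value within $\varepsilon/8$ and return the best. □

**Proof.** (Proof of Theorem 3.5(b)) We encode a witness by hashing its prefixes, a device from group testing [4]. Let $h$ map nonempty binary strings of length at most $k$ to $[d]$, with uniform, $2d$-wise independent values. It suffices to keep $\log_2d$ output bits of a random polynomial of degree less than $2d$ over a large enough field of characteristic two.

A nonempty string *survives* $S\subseteq[d]$ if all its nonempty prefixes, including itself, hash into $S$. If at least $2d$ strings survive, then some rooted binary subtree has exactly $2d$ non-root nodes, all hashing into $S$. There are at most $4^{2d+1}$ such subtrees. The probability that this happens for some $S$ with $|S|\le d/8$ is at most

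$$2^d\,4^{2d+1}\,8^{-2d}=2^{2-d}.$$

Call $h$ *good* otherwise.

An action consists of a flag bit, a set $S$, and assignments $z_1,\dots,z_{2d}$ to the universal variables. Let $n$ be its length and $R=2n+2d$. There are three kinds of action.

- Among those with flag 0, designate $d$ *paid* actions with $\theta=e_1,\dots,e_d$ and $d$ *idle* actions with $\theta=0$. They have $\phi=\psi=0$.
- An action with flag 1 is a *trap* if $|S|\le d/8$, fewer than $2d$ strings survive $S$, and $z_j$ refutes the $j$-th survivor of length $k$ whenever that survivor exists. Tree search checks this in polynomial time. A trap has $\theta=\mathbf 1_{[d]\setminus S}$, $\phi=2d$ and $\psi=-2n$.
- All other actions have $\theta=0$ and $\phi=\psi=-2n$.

The partition function of $Q$ lies between $2d$ and $2d+e^{-n}$.

Suppose $y$ has no refutation. Set $r_j=-R$ at the hashes of its prefixes, and $r_j=0$ elsewhere. The string $y$ survives no trap's set, so every trap has utility at most $2d-R=-2n$. No action then has more weight under $P_r$ than under $Q$. Consequently $P_r\ge Q$ on the idle actions and on the paid actions with $r_j=0$. The total variation distance is at most the $Q$-mass of the remaining actions, which is at most $(k+e^{-n})/(2d)\le k/d$.

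Now suppose the formula is false, $h$ is good, and $L_f(r)<1/50$. Let $Z$ be the partition function of $P_r$. Comparing the masses of the idle actions gives $0.47\le d/Z\le0.52$. Put $S=\{j:r_j<-1\}$. Each paid action $j\in S$ has

$$Q(j)-P_r(j)\ge\frac{0.49-0.52/e}{d}>\frac1{4d},$$

so $|S|\le4d/50<d/8$. Hence some trap has the set $S$. Its utility is at least $2d-d=d$. This gives $Z\ge e^d>3d$, a contradiction. □

## 4 EXAMPLES

The curve $s_f$ can be linear, exponential or trivial. For a spread $(I,X)$ of $(P,Q)$, write $Y=\mathbb{E}[X\mid I]$, so that $P(I)/Q(I)=e^Y/\mathbb{E}\,e^Y$.

**KL Divergence.** For $f(t)=t-1-\ln t$, the cost of a spread is $-\mathbb{E}X$. By Jensen's inequality, $KL(Q\|P)=-\mathbb{E}Y+\ln\mathbb{E}\,e^Y\le-\mathbb{E}X$. Equality holds when $X=Y$, so $s_f(c)=c$. This is the case solved in [11].

**Symmetrized KL Divergence.** For $f(t)=(t-1)\ln t$ and $c>1$,

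$$e^{c-1}\le s_f(c)\le e^c+c.$$

For the upper bound, write the cost as $a+b$, where $a=-\mathbb{E}X\ge0$ and $b=\mathbb{E}[Xe^X]\ge0$. The function $\max\{xe^x,0\}$ is convex and at most $xe^x+1/e$. Hence $\mathbb{E}[Ye^Y]\le b+1/e\le e^b$. Also $\mathbb{E}\,e^Y\ge e^{-a}$. Therefore

$$D_f(P,Q)=\frac{\mathbb{E}[Ye^Y]}{\mathbb{E}\,e^Y}-\mathbb{E}Y\le e^{a+b}+a.$$

For the lower bound, fix $0<a<c-1$ and let $p\to0$. Take two actions, with $Q(1)=pe^{-1/p}$. On action 1, let $X=1/p$. On action 0, let $X=x_0-a/p$ with probability $p$, and $X=x_0$ otherwise. The normalization $\mathbb{E}\,e^X=1$ forces $x_0\to0$, and the cost tends to $1+a<c$. The conditional means give $P(1)\sim pe^a$, so the term $(P(1)-Q(1))\ln(P(1)/Q(1))$ tends to $e^a$. Now let $a\uparrow c-1$.

**Divergences with a Weak Penalty for Missing Mass.** Suppose $f(t)=o(\ln(1/t))$ as $t\to0$. This covers total variation, squared Hellinger distance, Jensen–Shannon divergence and the reversed objective $KL(P_r\|Q)$. Then

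$$s_f(c)=\sup_{P,Q}D_f(P,Q)\quad\text{for every }c>0.$$

To see this, take any $(P,Q)$ and shift its log-ratios by a constant to obtain numbers $m_i\le0$. Let $X_0=m_I/p$ with probability $p$, independently of $I$, and let $X_0=0$ otherwise. As $p\to0$, we have $\mathbb{E}\,g(X_0)\to0$ and $\mathbb{E}\,e^{X_0}\to1$. By (2), the spread $X_0-\ln\mathbb{E}\,e^{X_0}$ has cost tending to zero.

Thus, for every fixed $\varepsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to tell whether the optimal total variation is below $\varepsilon$ or above $1-\varepsilon$. If the two arguments of the KL divergence in [11] are swapped, it is $\Sigma_2^p$-hard to tell an optimum below $\varepsilon$ from one above $1/\varepsilon$.

**The Avicaching Model.** In [11], an action is a set of sites, and the intrinsic utility and the target's exponent are quadratic in the visit indicators. Theorem 3.2 also holds for such games, with each reward paid per visit at two designated sites and with $r$ restricted to $[-R,R]^d$.

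Adding the all-ones vector to every $\theta_i$ leaves $P_r$ unchanged and makes each feature a sum of two bits. Write the circuit with AND and NOT gates, and create a site for every input and gate. Then $\theta$, $\phi$ and $\psi$ are affine in the visit indicators.

Penalize a gate $z=x\wedge y$ by $xy-2(x+y)z+3z$, and a gate $z=\neg x$ by $(x+z-1)^2$. Each penalty is zero when the gate is consistent and at least one otherwise. Subtract $\lambda$ times the total penalty from both $\phi$ and $\psi$. The consistent sets reproduce the original weights.

On the reward box, all log-ratios $\ln(P_r/Q)$ are bounded by a polynomial independent of $\lambda$. The inconsistent sets have mass at most $e^{\mathrm{poly}(k)-\lambda}$ under both distributions. By (1), a polynomially large $\lambda$ changes $2+L_f$ by only a factor $1+o(1)$. Starting from a slightly smaller $c'$ and a slightly larger $s$ absorbs this change.

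## 5 CONCLUSION

We determined the approximation threshold of NP-oracle algorithms for distribution matching under every regular $f$-divergence, at every continuity point of $s_f$. Unless the polynomial hierarchy collapses, an approximation scheme exists exactly for the divergences that make every game convex, and the best ratio for total variation is $d^{1-o(1)}$. These are worst-case results. They do not improve the convergence rate of XOR-Game on the KL objective, and our algorithms serve to show tightness rather than to be fast in practice.

## SUPPLEMENTARY MATERIALS

**Proof.** (Proof of Lemma 3.6) We use a variant of the standard concatenation of Reed–Solomon and Hadamard codes [17]. Let $\ell_0=\lfloor16m/\eta^3\rfloor+1$, and let $q$ be the least power of two with $q\ge2\ell_0k/\eta$. Fix a map $\pi:\mathbb{F}_q\to[m]$ whose fibers have equal size. Let $p_y$ be the polynomial over $\mathbb{F}_q$ whose $k$ coefficients are the bits of $y$. Index positions by $\mathbb{F}_q^3$ and set

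$$\mathrm{Enc}(y)_{(x,\alpha,\beta)}=\pi(\alpha\,p_y(x)+\beta).$$

Varying $\beta$ proves property 1.

For property 2, give functions of $(\alpha,\beta,a)$ the inner product $\langle e,e'\rangle=\mathbb{E}_{\alpha,\beta}\sum_ae\,e'$. For $v\in\mathbb{F}_q$, let

$$e_v(\alpha,\beta,a)=\mathbf 1[\pi(\alpha v+\beta)=a]-1/m.$$

These functions have norm at most 1. They are orthogonal, because the values $\alpha v+\beta$ are pairwise independent. For fixed $x$, the function $u_{(x,\alpha,\beta)}(a)$ has squared norm at most $m$, and its inner product with $e_v$ is

$$S(x,v)=\mathbb{E}_{\alpha,\beta}\,u_{(x,\alpha,\beta)}(\pi(\alpha v+\beta)).$$

Bessel's inequality gives $\sum_vS(x,v)^2\le m$. Hence the number $N$ of points $(x,v)$ with $S(x,v)\ge\eta/2$ is at most $4mq/\eta^2$.

If $\sum_bu_b(\mathrm{Enc}(y)_b)\ge\eta T$, then $\mathbb{E}_xS(x,p_y(x))\ge\eta$. Since $S\le1$, the graph of $p_y$ contains at least $\eta q/2$ of these points, and $\eta q/2>\sqrt{kN}$ by the choice of $q$. Given $N$ distinct points of $\mathbb{F}_q^2$, the Guruswami–Sudan algorithm [8] lists all polynomials of degree at most $k$ through more than $\sqrt{kN}$ of them, in deterministic time $\mathrm{poly}(N,q)$. We run it and test each candidate.

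Two distinct graphs share fewer than $k$ points. If $\ell_0$ messages qualified, then

$$N\ge\ell_0\eta q/2-\ell_0^2k/2\ge\ell_0\eta q/4>4mq/\eta^2,$$

a contradiction. Repeat the argument with $-u$ and take $\ell=2\ell_0$. □

**Proof.** (Proof of Lemma 3.7) The choice $X=x_I(r)-a(r)$ gives $F\le2+L_f$, and clearly $F\ge2$. Mixing two feasible pairs $(I,X)$ with an independent coin averages their conditional means. Those means are affine in $(r,a)$, and $J$ is convex in the law of $X$. Hence $F$ is convex.

For small $h>0$ we have three stability estimates.

1. Moving $X$ pointwise by at most $h$ changes $J$ by at most $2\kappa h(1+M)J$. This follows from (2) and $\mathbb{E}\,G(X)\le J$.
2. Multiplying the probabilities of $I$ by factors in $[1-h,1+h]$, with the conditional laws of $X$ fixed, changes $J$ by at most $h\,\mathbb{E}\,g(X)+hM\,\mathbb{E}\,e^X\le hMJ$.
3. Suppose the prescribed means change from $m_i$ to $m_i'$, where both lie in $[-2A,2A]$ and $|m_i'-m_i|\le h$. Then $X'=(1-h)X+hm_I+m_I'-m_I$ has the new means, with $|X'|\le\Lambda$ and $|X'-X|\le2\Lambda h$. By item 1, the infimum of $J$ changes by a factor $1\pm O(M\Lambda h)$.

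Item 3 shows that $\ln F$ is $O(M\Lambda dB)$-Lipschitz in $\ell_\infty$.

To estimate $F(r)$, take $1/h$ to be an integer and enumerate $a\in h\mathbb{Z}\cap[-A,A]$. Round each mean $x_i(r)-a$ to $h\mathbb{Z}$, and group the actions by rounded mean. There are polynomially many groups, and Theorem 2.2 estimates their $Q$-masses within factors $1\pm O(h)$. Normalize the estimates to sum to one.

We may assume that the conditional law of $X$ depends only on the group, since averaging within a group preserves the means and the law of $X$. We may also restrict $X$ to $h\mathbb{Z}\cap[-\Lambda,\Lambda]$, by unbiased random rounding. Minimizing $J$ is now a polynomial-size linear program in the conditional probabilities.

Computing the coefficients $g(x)$ and $e^x$ within $h$ changes the program's value by at most $(1+M)h$. By items 1–3, the total relative error is $O(M\Lambda h)$. Rescaling $h$ completes the proof. □

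**Proof.** (Proof of Lemma 3.8) We use smoothed gradient descent in the style of [7], dividing each gradient by the function value. Let $r^*$ minimize $F$ over $[-R,R]^d$. Put $\rho=\varepsilon/(20K)$ and $\bar F(r)=\mathbb{E}\,F(r+\rho U)$, with $U$ uniform on $[-1,1]^d$. Then $\bar F$ is convex and within a factor $e^{\pm\varepsilon/20}$ of $F$.

Let $U^{j,\pm}$ be $U$ with coordinate $j$ replaced by $\pm1$, and set

$$v_j=\frac{F(r+\rho U^{j,+})-F(r+\rho U^{j,-})}{2\rho F(r)}.$$

Then $\mathbb{E}\,v=\nabla\bar F(r)/F(r)$ and $|v_j|\le1/\rho$. Relative errors $h$ in the values, including those from rounding $U$, change $v_j$ by $O(h/\rho)$.

Run $N$ steps of projected gradient descent with these vectors and step size $R\rho/\sqrt N$. Telescoping $\|r_t-r^*\|_2^2$ and using the convexity of $\bar F$ gives

$$\frac1N\sum_{t=1}^N\mathbb{E}\,\frac{\bar F(r_t)-\bar F(r^*)}{F(r_t)}\le O\!\left(\frac{dR}{\rho}\big(N^{-1/2}+h\big)\right)\le\frac{\varepsilon}{20}$$

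for polynomially large $N$ and $1/h$. Each ratio on the left is at least $1-F(r^*)/F(r_t)-3\varepsilon/20$. So for a uniformly random iterate, the nonnegative quantity $1-F(r^*)/F(r_t)$ has mean at most $\varepsilon/5$.

By Markov's inequality, this quantity is at most $\varepsilon/2$ with probability at least $3/5$, and then $F(r_t)\le(1+\varepsilon)F(r^*)$. Repeating the procedure with accuracy $\varepsilon/2$ and keeping the best estimated value raises the success probability to $0.9$. □
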